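# From Average Q-learning to Optimal-Q-learning: How Many Bits Does a Near-Optimal Gain Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Q-learning (AQ-learning) replaces the optimal gain matrix of Q-learning by a diagonal matrix plus a matrix of rank one. We study how far any compression of the optimal gain can go. A gain has loss at most $\kappa$ if the asymptotic covariance of its linearized recursion is within a factor $\kappa$ of the optimum in every direction. We consider problems with $n_S$ states, a fixed number of actions, horizon $H=1/(1-\gamma)\ge2$, equal noise at all state-action pairs, and semi-uniform exploration with greedy probability $\tau$.

For $\tau\ge\gamma$, and for gains with the block-triangular form of the optimal gain, $n_SH/(\kappa(\kappa-1))$ bits are necessary and sufficient for loss $\kappa$, up to logarithmic factors. This holds while the bound lies roughly between $n_S$ and $n_S^2$, and for bounded $\kappa$ it holds for arbitrary gains. For $\tau<\gamma^2$, every description shorter than a constant times $n_S^2$ bits has a worst-case loss exponential in $n_S$. We also prove a weaker lower bound for the ordinary mean square error in policy evaluation.

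## 1 Introduction

Multiplying the update of Q-learning by a suitable gain matrix minimizes its asymptotic covariance. Garcia and Serre [2001] computed this optimal gain $\Gamma^*$ and observed that it is too costly to estimate. They fitted to it a gain with very few parameters, derived from $Q(\lambda)$. The resulting algorithm, AQ-learning, does constant work per transition, and on random problems it performed almost as well as $\Gamma^*$. They proposed the search for other approximations of $\Gamma^*$ as future work.

Several related methods have appeared since. Zap Q-learning estimates the whole gain [Devraj and Meyn, 2017]. Relative Q-learning makes a rank-one correction, and its covariance is governed by the spectral gap of the optimal chain [Devraj and Meyn, 2020]. Low-rank and sketched gains have been used in policy evaluation [Pan *et al.*, 2017]. These works analyse particular gains. To our knowledge, no lower bound was known that covers every compact representation of a gain for Q-learning.

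The closest results come from other fields. Laplacians of directed graphs have preconditioners of nearly linear size [Cohen *et al.*, 2017; Chu *et al.*, 2018; Ahmadinejad *et al.*, 2023]. Counting arguments give tight bounds on the size of spectral sketches of undirected graphs [Andoni *et al.*, 2016; Carlson *et al.*, 2019]. A bound on the bits needed to encode a preconditioner has recently been given for linear regression [arXiv:2612.08755]. The graph results suggest that a polylogarithmic number of bits per state might also suffice for Q-learning.

In this paper we show that statistical efficiency costs a further factor of the horizon. We first put the covariance of a gain in a normal form (section 2). A volume argument then gives lower bounds on the description length, which become quadratic in the number of states when $\tau<\gamma^2$ (section 3). For $\tau>\gamma^2$ we construct a compact gain. It matches the lower bound for block-triangular gains when $\tau\ge\gamma$, the regime of the experiments of Garcia and Serre (section 4). Section 5 treats implementations in the style of AQ-learning and the ordinary mean square error.

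## 2 Gain matrix variants of Q-learning

### 2.1 Asymptotic covariance

Consider a Markov decision problem with $n_S$ states, $n_A$ actions, transition probabilities $p(s'|s,a)$, rewards $r(s,a,s')$ and discount factor $1/2\le\gamma<1$. Put $N=n_Sn_A$ and $H=1/(1-\gamma)$. The greedy action is played with probability $0<\tau<1$, and otherwise another action is drawn uniformly. We also allow $n_A=1$ and $\tau=1$, which is policy evaluation. Q-learning with gain $\Gamma$ is

$$Q_{n+1}=Q_n+\frac1n\Gamma D_n, \tag{1}$$

where $D_n\in\mathbb R^N$ carries the temporal difference $d_n$ in position $(s_n,a_n)$ and is zero elsewhere.

We call a problem *admissible* if:

- its optimal policy $\pi^*$ is unique;
- exploration around $\pi^*$ defines a regular chain on the pairs, with invariant distribution $\mu$;
- at $Q^*$, the variance of $d_n$ given $(s_n,a_n)$ is positive and the same for all pairs.

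We scale the rewards so that this variance is 1.

Let $M=\operatorname{diag}(\mu)$, and let $P((s,a),(s',a'))=p(s'|s,a)\mathbb 1_{a'=\pi^*(s')}$. At $Q^*$ the mean field of (1) has Jacobian $-\Gamma M(I-\gamma P)$, and $D_n$ is a martingale difference with stationary covariance $M$. The asymptotic covariance $C(\Gamma)$ given by the ODE method [Benveniste *et al.*, 1990] is the solution of

$$\big(\Gamma M(I-\gamma P)-\tfrac12I\big)C+C\big(\Gamma M(I-\gamma P)-\tfrac12I\big)^T=\Gamma M\Gamma^T, \tag{2}$$

provided all eigenvalues of $\Gamma M(I-\gamma P)$ have real part greater than $1/2$. Otherwise it is taken to be infinite. All our statements concern this matrix. The optimal gain is $\Gamma^*=(I-\gamma P)^{-1}M^{-1}$, and we write $C^*=C(\Gamma^*)$.

### 2.2 Loss and description length

A gain has *loss at most* $\kappa>1$ if $C(\Gamma)\preceq\kappa C^*$ in the semidefinite order. Equivalently, every weighted quadratic error is within a factor $\kappa$ of its optimum. Throughout,

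$$\theta=\kappa(\kappa-1).$$

List the greedy pairs $(s,\pi^*(s))$ first. A gain is *triangular* if its upper right block is zero, so that exploratory transitions do not modify greedy values. The optimal gain, the asymptotic gain of $Q(\lambda)$ and the gain of AQ-learning are triangular. When $n_A=1$, every gain is triangular.

A *code of $b$ bits* assigns to each value of $(\mu,\pi^*)$ a set of at most $2^b$ gains. Thus $\gamma$, $\tau$, $\mu$ and $\pi^*$ are free, and decoding may take any amount of computation. AQ-learning is a code of zero bits.

Let $b(\kappa)$ be the least length of a code that contains a gain of loss at most $\kappa$ for every admissible problem with at most $n_S$ states. Let $b_{\rm tri}(\kappa)\ge b(\kappa)$ be the same quantity for triangular gains. Logarithms are in base 2, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

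### 2.3 A normal form

Define

$$L=I-\gamma M^{1/2}PM^{-1/2},\qquad B=M^{1/2}\Gamma M^{1/2},\qquad G=LB,$$

$$\Sigma=LM^{1/2}\,C(\Gamma)\,M^{1/2}L^T.$$

We also refer to $B$ as the gain. Equation (2) becomes $G\Sigma+\Sigma G^T-\Sigma=GG^T$, that is,

$$(G-\Sigma)(G-\Sigma)^T=\Sigma^2-\Sigma. \tag{3}$$

The optimal gain has $G=\Sigma=I$, so the loss is at most $\kappa$ exactly when $\Sigma\preceq\kappa I$. The next proposition is a quantitative form of the classical proof that $\Gamma^*$ is optimal.

**Proposition 1**

*(i) If the covariance is finite, then $\Sigma-I\succeq RR^T$, where $R=I-G^{-1}$. If the loss is at most $\kappa$, then*

$$\|G-I\|\le2\sqrt\theta,\qquad\|G\|\le2\kappa,\qquad\|G^{-1}\|\le\sqrt{2\kappa}.$$

*(ii) If $G$ is invertible and $(G-T)(G-T)^T\preceq T^2-T$ for some symmetric $T\succ0$, then the covariance is finite and $\Sigma\preceq T$.*

**Proof:** (i) The matrix $G$ is invertible, so $\Sigma\succ0$. By (3), $\Sigma^2\succeq\Sigma$, whence $\Sigma\succeq I$. Multiplying the Lyapunov equation by $G^{-1}$ on the left and $G^{-T}$ on the right gives $\Sigma-I=R\Sigma R^T\succeq RR^T$.

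If $\Sigma\preceq\kappa I$, then $\|G-\Sigma\|\le\sqrt\theta\le\kappa$ by (3). Moreover $\|\Sigma-I\|\le\kappa-1\le\sqrt\theta$ and $\|G^{-1}\|\le1+\sqrt{\kappa-1}$. The three bounds follow.

(ii) The hypothesis says that $(G-\frac12I)T+T(G-\frac12I)^T\succeq GG^T\succ0$. By Lyapunov's theorem, the eigenvalues of $G$ have real part greater than $1/2$. The matrix $T-\Sigma$ then solves a stable Lyapunov equation with a positive semidefinite right-hand side, so $T\succeq\Sigma$. $\square$

## 3 Lower bounds

### 3.1 A family of problems

The states are $2k$ *hubs* $x_i^\pm$, $1\le i\le k$, and the states of $d\ge2$ identical *modules* with entry states $y_1,\dots,y_d$. To *restart* means to move to a uniformly chosen hub.

Let $Z=\{z\in\mathbb R^d:\sum_jz_j=0\}$. A problem is specified by $\omega=(\omega_1,\dots,\omega_k)$, with each $\omega_i\in Z\cap[-1,1]^d$. From a hub, under every action,

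$$p(y_j|x_i^\pm,a)=\frac{2\pm\omega_{ij}}{4d},$$

and the process restarts with the remaining probability $1/2$. Fix an action $a^*$. We use two kinds of module.

- A *trap* is a single state. Under every action the process stays there with probability $\gamma$ and otherwise restarts.
- A *corridor* is a path of $m$ states. Except in the last state, $a^*$ advances one step with probability $q<1$. In all other cases the process restarts.

Every pair has at least two successors. We can therefore choose $r(s,a,\cdot)$ with variance 1, and with mean $0$ if $a=a^*$ and $-1$ otherwise. Then $V^*=0$ and $\pi^*\equiv a^*$. The chain is irreducible and the hubs have self-loops, so the problem is admissible.

Hubs are entered only by restarting, so they all have the same stationary mass $\mu_x$. The flow into each module is then $k\mu_x/d$. It follows that **$\mu$ does not depend on $\omega$**. The mass $\mu_y$ of an entry state satisfies $\mu_x/\mu_y=d/(kH)$ for traps and $\mu_x/\mu_y=d/k$ for corridors.

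For $z\in Z$, let $\bar z\in\mathbb R^N$ carry $z_j$ at $(y_j,a^*)$ and zero elsewhere. Let $f_i$ be the difference of the unit vectors at $(x_i^+,a^*)$ and $(x_i^-,a^*)$. The restart terms cancel in

$$L_\omega^Tf_i=f_i-\beta\bar\omega_i,\qquad\beta=\frac{\gamma}{2d}\sqrt{\mu_x/\mu_y}. \tag{4}$$

The modules amplify the vectors $\bar z$. There are a number $\alpha$ and an isometry $U:Z\to\mathbb R^N$, both independent of $\omega$, such that

$$L_\omega^{-T}\bar z=\alpha Uz\qquad(z\in Z). \tag{5}$$

For traps, the restart terms cancel because $\sum_j z_j=0$, leaving $L_\omega^T\bar z=(1-\gamma^2)\bar z$. So $\alpha=1/(1-\gamma^2)$ and $Uz=\bar z$.

For corridors, let $\bar z^{(l)}$ carry $z$ on the greedy pairs at depth $l$, and put $\eta=\gamma\sqrt{q/\tau}$. The stationary mass is multiplied by $\tau q$ at each step along a corridor. Hence $L_\omega^T\bar z^{(l)}=\bar z^{(l)}-\eta\bar z^{(l+1)}$, with $\bar z^{(m+1)}=0$. This gives $L_\omega^{-T}\bar z=\sum_l\eta^{l-1}\bar z^{(l)}$ and $\alpha\ge\eta^{m-1}$.

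Using $\gamma\ge1/2$, we obtain

$$\alpha\beta\sqrt d\ \ge\ \frac16\sqrt{\frac Hk}\quad\text{(traps)},\qquad\alpha\beta\sqrt d\ \ge\ \frac{\gamma\eta^{m-1}}{2\sqrt k}\quad\text{(corridors)}. \tag{6}$$

### 3.2 One gain serves few problems

Draw the $\omega_i$ independently and uniformly from $Z\cap[-1,1]^d$.

**Proposition 2**

*Let $B_0$ have loss at most $\kappa$ on some member of the family. Then*

$$\Pr\big(\|L_\omega B_0-I\|\le3\sqrt\theta\big)\le\left(\frac{13\sqrt\theta}{g\,\alpha\beta\sqrt d}\right)^{k(d-1)} \tag{7}$$

*with $g=(2\kappa)^{-1/2}$. If the modules are traps, $B_0$ is triangular and $(2k+1)\log(8\kappa)\le2k+d$, then (7) holds with $g=1/4$.*

**Proof:** Let $G_0$ be the matrix $G$ of $B_0$ on the member where its loss is at most $\kappa$. We first show that $G_0^TU$ multiplies $(d-1)$-dimensional volumes by at least $g^{d-1}$. In the general case this follows from $\|G_0^{-1}\|\le\sqrt{2\kappa}$.

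In the triangular case $G_0$ is triangular too, so $G_0^T$ preserves the space spanned by the greedy pairs. Its restriction to this space has determinant at least $2^{-(2k+d)}$ in modulus, since all its eigenvalues have real part greater than $1/2$. The subspace $U(Z)$ has codimension $2k+1$ there, and $\|G_0\|\le2\kappa$. The volume factor on $U(Z)$ is therefore at least

$$2^{-(2k+d)}(2\kappa)^{-(2k+1)}=2^{-(d-1)}(4\kappa)^{-(2k+1)}\ge4^{-(d-1)}.$$

By (5), $B_0^T\bar z=\alpha G_0^TUz$. Together with (4), this gives

$$(L_\omega B_0-I)^Tf_i=(B_0^Tf_i-f_i)-\alpha\beta\,G_0^TU\omega_i .$$

On the event in (7), each vector $\alpha\beta G_0^TU\omega_i$ thus lies in a ball of radius $3\sqrt{2\theta}$ whose centre does not depend on $\omega$.

A $(d-1)$-dimensional ball of radius $\varrho$ has volume at most $(\varrho\sqrt{2\pi e/(d-1)})^{d-1}$. Every central hyperplane section of $[-1,1]^d$ has volume at least $2^{d-1}$ [Vaaler, 1979]. As $d-1\ge d/2$, the probability for one index $i$ is at most

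$$\left(\frac{3\sqrt{2\pi e}\,\sqrt\theta}{g\,\alpha\beta\sqrt d}\right)^{d-1}.$$

Finally, $3\sqrt{2\pi e}<13$ and the $\omega_i$ are independent. $\square$

By Proposition 1, the event in (7) contains every $\omega$ on which $B_0$ has loss at most $\kappa$. All members of the family share $\mu$ and $\pi^*$. The number of gains that a code needs for the family is therefore at least the reciprocal of the right-hand side of (7).

### 3.3 The cost of a long horizon

**Proposition 3**

*Let $c_0=624^{-2}$. For all $n_S$, $n_A$, $\tau$ and $\kappa>1$,*

$$b_{\rm tri}(\kappa)\ge\frac{n_S}2\left\lfloor c_0\min\Big(\frac H\theta,\ \frac{n_S}{\log(8\kappa)}\Big)\right\rfloor,\qquad b(\kappa)\ge\frac{n_S}2\left\lfloor c_0\min\Big(\frac H{\kappa\theta},\ n_S\Big)\right\rfloor .$$

**Proof:** Let $k$ be the integer part in the bound to be proved. We may assume $k\ge1$. Use $d=n_S-2k$ traps, so that $d-1\ge n_S/2$.

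For the first bound, $(2k+1)\log(8\kappa)\le n_S$, so we may take $g=1/4$. By (6), the base of the power in (7) is at most $312\sqrt{\theta k/H}\le1/2$. For the second bound the base is at most $78\sqrt{2\kappa\theta k/H}\le1/2$. In both cases at least $2^{k(d-1)}$ gains are needed. $\square$

### 3.4 The cost of frequent exploration

When $\tau<\gamma^2$, a corridor amplifies by a factor exponential in its length. The horizon then no longer limits the bound.

**Proposition 4**

*Let $n_A\ge2$ and $\tau<\gamma^2$. There is $c>0$, depending only on $\gamma$ and $\tau$, such that for all large $n_S$,*

$$b(\kappa)\ge c\,n_S^2\qquad\text{whenever }1<\kappa\le2^{c\,n_S}.$$

**Proof:** Fix $q$ with $\tau/\gamma^2<q<1$, so that $\eta>1$. Use corridors with

$$m=\left\lceil2\log_\eta\big(26\eta\kappa^{3/2}\sqrt{n_S}/\gamma\big)\right\rceil,\qquad k=\lfloor n_S/4\rfloor,\qquad d=\lfloor n_S/(2m)\rfloor .$$

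There are at most $n_S$ states. If $c$ is small and $n_S$ is large, then $m\le n_S/8$, so $d-1\ge n_S/(4m)$. Also $k\ge n_S/5$.

By (6) and $\theta\le\kappa^2$, the base in (7) is at most $26\eta\kappa^{3/2}\sqrt{n_S}/(\gamma\eta^m)\le\eta^{-m/2}$. Therefore

$$b(\kappa)\ge k(d-1)\frac m2\log\eta\ge\frac{\log\eta}{40}\,n_S^2 .\qquad\square$$

## 4 A matching gain

We now assume $\tau>\gamma^2$, which is a tabular form of the stability condition of Melo *et al.* [2008]. Put

$$K=\frac1{1-\gamma/\sqrt\tau}.$$

If $\tau\ge\gamma$, then $K\le2H$. Our code stores a sparse model of the transitions. The gain is the inverse of this model times a damping factor, which absorbs the error of the model.

### 4.1 A sparse model

For a weighted graph and a function $\varphi$ on its vertices, let $\mathcal E_w(\varphi)=\sum_ew_e(\nabla_e\varphi)^2$, where $\nabla_e\varphi$ is the difference of $\varphi$ across the edge $e$.

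The next proposition is a form of the singular value sparsification of Ahmadinejad *et al.* [2023], and its proof uses the short-cycle method of Chu *et al.* [2018]. We include the proof because we need a bound that does not depend on the range of the weights.

**Proposition 5**

*Let $w\ge0$ be edge weights on a bipartite graph with $\nu\ge2$ vertices, and let $0<\varepsilon<1$. There are weights $\hat w\ge0$ on $O(\nu\varepsilon^{-2}\log^6\nu)$ of its edges, with the same weighted degrees, such that for all $\varphi,\psi$,*

$$\Big|\sum_{u\text{ left},\ v\text{ right}}(w-\hat w)_{uv}\,\varphi(u)\psi(v)\Big|\le\varepsilon\sqrt{\mathcal E_{\hat w}(\varphi)\,\mathcal E_{\hat w}(\psi)}.$$

**Proof:** We describe one round, applied to weights with $m\ge8\nu$ nonzero edges and energy $\mathcal E$.

*Choice of cycles.* The leverage scores $\sup_\varphi w_e(\nabla_e\varphi)^2/\mathcal E(\varphi)$ sum to the rank of $\mathcal E$, which is at most $\nu$. So at least $m/2$ edges have score at most $2\nu/m$.

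Any graph with more than $2\nu$ edges has a cycle of length at most $\ell=\Theta(\log\nu)$. To find one, repeatedly delete vertices of degree at most two, then search breadth-first. Among the edges of small score we can thus choose at least $m/(4\ell)$ edge-disjoint cycles of length at most $\ell$. They are all even.

*Change of weights.* For such a cycle $c$, let $w_c$ be its least weight. Let $\Delta_c$ alternate between $w_c$ and $-w_c$ along $c$, with a minus sign on a lightest edge. Add $\sum_cs_c\Delta_c$ to $w$, with independent uniform signs $s_c$. The degrees are unchanged and the weights stay nonnegative. With probability at least $1/2$, at least half of the signs are positive, and then at least $m/(8\ell)$ edges disappear.

*Error of one round.* Write $c=u_1v_1u_2v_2\cdots$. Up to sign, the bilinear form of $\Delta_c$ equals

$$w_c\sum_i\big(\varphi(u_i)-\varphi(u_1)\big)\big(\psi(v_i)-\psi(v_{i-1})\big).$$

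Let $\mathcal E_c$ be the part of $\mathcal E$ carried by $c$. The modulus of the form is at most

$$w_c\sum_{e\in c}|\nabla_e\varphi|\sum_{e\in c}|\nabla_e\psi|\le\ell\sqrt{\mathcal E_c(\varphi)\mathcal E_c(\psi)}.$$

Represent the form by an operator $A_c$ on functions modulo the kernel of $\mathcal E$, with norm $\sqrt{\mathcal E}$. Since $\mathcal E_c\le(2\nu\ell/m)\mathcal E$, both $\|A_c\psi\|^2$ and $\|A_c^T\psi\|^2$ are at most $\sigma^2\mathcal E_c(\psi)$, where $\sigma^2=2\nu\ell^3/m$. The cycles are edge-disjoint, so $\sum_c A_c^TA_c$ and $\sum_c A_cA_c^T$ have norm at most $\sigma^2$.

The matrix Rademacher inequality [Tropp, 2012] then gives $\Pr(\|\sum_c s_cA_c\|\ge x)\le2\nu e^{-x^2/2\sigma^2}$. Hence some choice of signs removes at least $m/(8\ell)$ edges and has

$$\Big\|\sum_cs_cA_c\Big\|\le\delta_m=O\big(\ell^2\sqrt{\nu/m}\big).$$

As the degrees are fixed, the relative change in $\mathcal E$ is at most $2\delta_m$.

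*Iteration.* Repeat while $m\ge m_0=C_1\nu\ell^6/\varepsilon^2$. Each round multiplies $m$ by at most $1-1/(8\ell)$, so the errors sum to $O(\ell\,\delta_{m_0})$. This is at most $\varepsilon/10$ if the constant $C_1$ is large. All intermediate energies are then at most twice the final one, and the triangle inequality concludes. $\square$

### 4.2 The damped gain

**Proposition 6**

*If $\tau>\gamma^2$, then for every $\kappa>1$,*

$$b_{\rm tri}(\kappa)=O\Big(N\,(1+K/\theta)\,\log^7\big(NK(2+1/\theta)\big)\Big).$$

**Proof:** Set $\varepsilon^2=\theta/(4K+8\theta)$.

*The code.* Form the bipartite graph with all pairs on the left, the greedy pairs on the right, and weights $w_{uv}=\mu(u)P(u,v)$. The left degrees are $\mu(u)$. By stationarity, the right degrees are $\mu(v)/\tau$. Apply Proposition 5 with accuracy $\varepsilon/3$, and define the $N\times N$ matrix

$$Y(u,v)=\gamma\hat w_{uv}/\sqrt{\mu(u)\mu(v)},$$

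with zero columns at the non-greedy pairs.

For $f\in\mathbb R^N$, let $\varphi_f$ equal $\tau^{-1/4}f/\sqrt\mu$ on the left and $\tau^{1/4}f/\sqrt\mu$ on the right. Expanding the squares and using the degrees gives

$$0\le\frac\gamma2\,\mathcal E_{\hat w}(\varphi_f)\le\Big(1-\frac1K\Big)\|f\|^2-f^TYf. \tag{8}$$

In particular, the entries of $Y$ lie in $[0,2]$. Round them down to multiples of $\varepsilon/(3NK)$, obtaining $\hat Y$ with $\|Y-\hat Y\|\le\varepsilon/(3K)$. The code word lists the nonzero entries of $\hat Y$ and their positions. It has the stated length.

Let $\hat L=I-\hat Y$ and $\Lambda=(\hat L+\hat L^T)/2$. Since $|f^T\hat Yf|\le|f|^TY|f|$, inequality (8) yields

$$I/K\preceq\Lambda\preceq2I .$$

Together with $\|Y-\hat Y\|\le1/K$, it also yields $\frac\gamma2\mathcal E_{\hat w}(\varphi_f)\le f^T\Lambda f$. Therefore

$$|f^T(L-\hat L)h|\le\frac{\gamma\varepsilon}3\sqrt{\mathcal E_{\hat w}(\varphi_f)\mathcal E_{\hat w}(\varphi_h)}+\frac{\varepsilon}{3K}\|f\|\|h\|\le\varepsilon\sqrt{f^T\Lambda f\cdot h^T\Lambda h}.$$

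In other words, $L-\hat L=\Lambda^{1/2}\,\Xi\,\Lambda^{1/2}$ with $\|\Xi\|\le\varepsilon$.

*The gain.* In the blocks of greedy and non-greedy pairs, write

$$\hat L=\begin{pmatrix}\hat L_{11}&0\\ \hat L_{21}&I\end{pmatrix},\qquad\Lambda_0=\begin{pmatrix}\Lambda_{11}&0\\0&I\end{pmatrix}.$$

The matrix $\Lambda_0$ is the block-diagonal part of $\Lambda\succ0$, so $\Lambda\preceq2\Lambda_0$ and $\Lambda_0\preceq2I$. Define

$$T=\tfrac12\big(I+(I+2\theta\Lambda_0)^{1/2}\big),\qquad B=\hat L^{-1}T. \tag{9}$$

This gain is invertible and triangular, and it is determined by the code word. We have $T^2-T=\theta\Lambda_0/2\preceq\theta I$, so $I\preceq T\preceq\kappa I$. Since $(T-I)^2\succeq0$, we also have $T^2\preceq I+\theta\Lambda_0$.

*The loss.* Put $V=\Lambda^{1/2}\hat L^{-1}$, so that $G-T=\Lambda^{1/2}\,\Xi\,VT$. For any vector $u$ and $z=\hat L^{-1}u$,

$$\|Vu\|^2=z^T\Lambda z=z^Tu .$$

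As $\|z\|\le\sqrt K\|Vu\|$, this gives $\|V\|^2\le K$.

Next take $u=\Lambda_0^{1/2}v$. If $v$ is supported on the non-greedy block, then $z=u=v$ and $\|Vu\|=\|v\|$. If $v$ is supported on the greedy block, then $u_1=\hat L_{11}z_1$, and

$$\|Vu\|^2=z_1^Tu_1=\|\Lambda_{11}^{1/2}z_1\|^2,\qquad z_1^Tu_1\le\|\Lambda_{11}^{1/2}z_1\|\,\|v\|.$$

So again $\|Vu\|\le\|v\|$. Adding the two blocks gives $\|V\Lambda_0^{1/2}\|^2\le2$.

It follows that $\|VT\|^2=\|VT^2V^T\|\le K+2\theta$. Consequently

$$(G-T)(G-T)^T\preceq\varepsilon^2(K+2\theta)\Lambda=\frac\theta4\Lambda\preceq\frac\theta2\Lambda_0=T^2-T .$$

By Proposition 1(ii), $\Sigma\preceq T\preceq\kappa I$. $\square$

The solution of (2) is monotone in the noise covariance. If the noise variances are unequal and lie in $[\sigma_-^2,\sigma_+^2]$, the same gain therefore has loss at most $\kappa\sigma_+^2/\sigma_-^2$.

Propositions 3 and 6 together give the trade-off between size and loss.

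**Proposition 7**

*Fix $n_A$. If $\tau\ge\gamma$ and $H\log(8\kappa)/n_S\le\kappa(\kappa-1)\le c_0H$, then, up to a factor polylogarithmic in $n_SH$,*

$$b_{\rm tri}(\kappa)\asymp\frac{n_S\,H}{\kappa(\kappa-1)} .$$

*The same holds for $b(\kappa)$ when $n_A=1$, and for every $n_A$ when $\kappa$ is bounded and $H$ is large.*

Thus, in this range and up to logarithms, $j\le H$ bits per state give a worst-case loss of order $\sqrt{H/j}$. A loss of $1+\delta$, with $\delta\le1$, takes $H/\delta$ bits per state.

## 5 Consequences for Average Q-learning

### 5.1 Real parameters and work per transition

Gains are usually described by real parameters rather than bits. This weakens the lower bounds only by a logarithmic factor.

Let $\mu_{\min}$ be the least entry of $\mu$ in the trap family used for Proposition 3. The state masses there are $\mu_y=1/(d(1+2/H))$ and $\mu_x=d\mu_y/(kH)$. So $\mu_{\min}$ is at least $1/(2n_SH)$ times the least action probability.

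**Proposition 8**

*Let $\kappa\ge2$. Consider a union of $J$ families of gains, in each of which the entries are ratios of polynomials of degree at most $\Delta\ge1$ in $p\ge1$ real parameters. Suppose that it contains a gain of loss at most $\kappa$ for every member of the trap family. Then the corresponding bound of Proposition 3, for triangular or arbitrary gains, holds with the code length replaced by*

$$\log J+O\big(p\log(\Delta H/\mu_{\min})\big).$$

**Proof:** For any stochastic matrix $P'$ we have $\|M^{1/2}P'M^{-1/2}\|_F\le\mu_{\min}^{-1/2}$. Hence $\|L\|\le2\mu_{\min}^{-1/2}$ and $\|L^{-1}\|\le H\mu_{\min}^{-1/2}$. Call a gain *useful* if its loss is at most $\kappa$ on some member of the family. Useful gains satisfy $\|B\|\le2\kappa H\mu_{\min}^{-1/2}$.

Divide this range of matrices into cubes of side $\sqrt{\theta\mu_{\min}}/(2N)$. Choose a useful gain $B_0$, of the class considered, in each cube that contains one. If $B$ lies in the same cube and has loss at most $\kappa$ on $\omega$, then

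$$\|L_\omega B_0-I\|\le2\sqrt\theta+\sqrt\theta .$$

Proposition 2 therefore bounds the probability covered by a whole cube, and the proof of Proposition 3 bounds the number of cubes from below.

Within one family, the cube containing $B$ is determined by the signs of $s=O(HN^3/\mu_{\min})$ polynomials of degree at most $\Delta$. These have at most $(8e\Delta s)^p$ sign patterns, zeros included [Warren, 1968; Goldberg and Jerrum, 1995]. Since $N\le1/\mu_{\min}$, the result follows. $\square$

AQ-learning stores $Q$ as a table plus a multiple of one scalar. More generally, suppose that each Q-value is a fixed linear combination of at most $t$ memory cells. Suppose also that a transition from a given pair adds fixed multiples of $d_n/n$ to at most $t$ cells. The gain is then $\Gamma_1\Gamma_2^T$, where each factor has at most $t$ nonzero entries per row. AQ-learning has $t=2$. Low-rank corrections and hierarchies of state aggregations also have this form.

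At most $Nt$ cells matter, and we may assume $t\le N$. Proposition 8 applies with $p=2Nt$, $\Delta=2$ and $J\le(Nt)^{2Nt}$. For every fixed $\kappa\ge2$, achieving loss $\kappa$ on all admissible problems therefore requires

$$t=\Omega\left(\frac{\min(H,n_S)}{n_A\log(H/\mu_{\min})}\right).$$

This holds even if the cells and coefficients are chosen with full knowledge of the problem.

### 5.2 Individual variances and mean square error

The loss measures the worst direction, whereas Garcia and Serre use the criterion $\operatorname{tr}C(\Gamma)$. Proposition 6 covers that criterion too. For the converse we have a weaker result, which still shows that no bounded number of bits per state can approach the optimum.

**Proposition 9**

*There is an absolute constant $c>0$ with the following property. Let $n_A=1$, let $H$ be large, and consider admissible problems with at most $4\lceil H\rceil$ states.*

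*(i) A code that always achieves $C(\Gamma)_{ss}\le(1+c)C^*_{ss}$ for all $s$ has at least $cH^2$ bits.*

*(ii) A code that always achieves $\operatorname{tr}C(\Gamma)\le(1+c)\operatorname{tr}C^*$ has at least $cH^{3/2}$ bits.*

By Proposition 6, part (i) is tight up to logarithms.

**Proof:** Use traps and $k=\lceil H\rceil$. Take $d=2k$ for (i) and $d=2\lceil\sqrt k\rceil$ for (ii). Let $\omega_i=(\xi_i,-\xi_i)$, where $\xi$ is a uniformly random $k\times(d/2)$ matrix of signs. By the standard bound on the norm of such a matrix, $\|\xi\|=O(\sqrt k)$ with probability at least $1/2$. Call these $\xi$ *typical*.

*Optimal variances.* Let $\Psi=(I-\gamma P)^{-1}$, so that $C^*_{ss}=\sum_{s'}\Psi(s,s')^2/\mu(s')$. After a visit to a hub, the process enters a trap with probability $1/2$. The stay there has expected discount $\gamma/(1+\gamma)\le1/2$. The expected discounted number of visits to hubs is thus at most 4. For a hub $x$ and a trap $y$ it follows that

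$$\Psi(s,x)\le\mathbb 1_{s=x}+2/k,\qquad\Psi(s,y)\le H(\mathbb 1_{s=y}+3/d).$$

Since $\mu_x\asymp1/(kH)$ and $\mu_y\asymp1/d$, we get $C^*_{xx}=O(H^2)$ and $C^*_{yy}=O(dH^2)$.

*Excess variance.* Suppose that $B$ meets the criterion, with tolerance $1+\delta$, on a typical $\xi$. By Proposition 1, $C(\Gamma)-C^*\succeq EE^T$, where $E=M^{-1/2}L^{-1}R$. Split the rows of $E$ into hubs and traps. In both cases, using $d^2\asymp k$ for (ii),

$$\|E_{\rm hub}\|_F^2=O(\delta kH^2),\qquad\|E_{\rm trap}\|_F^2=O(\delta d^2H^2).$$

Let $F$ have columns $f_i/\sqrt2$, and let $W$ have columns $(e_{y_j}-e_{y_{j+d/2}})/\sqrt2$, where $e_s$ is the unit vector at $s$. The transition probabilities give

$$F^TL=F^T-\beta\xi W^T,\qquad LF=F,\qquad LW=(1-\gamma^2)W-\beta F\xi. \tag{10}$$

By the first identity,

$$F^TR=F^TLM^{1/2}E=\sqrt{\mu_x}\Big(F^TE-\frac\gamma{2d}\,\xi W^TE\Big),$$

so $\|F^TR\|_F^2=O(\delta k)$.

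*A linear constraint on $\xi$.* The matrices $X_1=F^TB^{-1}F$ and $X_2=F^TB^{-1}W$ depend only on $B$. From $B^{-1}=(I-R)L$ and (10),

$$X_1=I-F^TRF,\qquad X_2+\beta X_1\xi=-(1-\gamma^2)F^TRW.$$

For small $\delta$ we have $\|I-X_1\|_F^2\le k/8$. So at least $k/2$ singular values of $X_1$ are at least $1/2$. Let $\Pi$ project on the corresponding right singular vectors.

By (6), $(1-\gamma^2)/\beta=O(\sqrt d)$. Any two typical matrices $\xi,\xi'$ served by $B$ therefore satisfy

$$\|\Pi(\xi-\xi')\|_F\le2\|X_1(\xi-\xi')\|_F=O(\sqrt{\delta kd}).$$

*Counting.* The map $\xi\mapsto\Pi\xi$ is an orthogonal projection of rank $r\ge kd/4$. Such a projection of a uniform sign vector falls in a given open ball of radius $\sqrt r/2$ with probability at most $2e^{-c_1r}$, for an absolute $c_1>0$ [Rudelson and Vershynin, 2013]. If $\delta$ is a small enough constant, the typical matrices served by one gain thus have probability at most $2e^{-c_1kd/4}$. The code needs $\Omega(kd)$ bits. $\square$

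## 6 Conclusions

The near-optimality that AQ-learning shows on random problems cannot be extended to all problems by a better gain of comparable size. For $\tau\ge\gamma$, a fixed number of actions and sufficiently many states, constant loss takes about $H$ bits per state, and a sparse model of that size is enough. For fixed $\gamma$ and $\tau$, the required length is nearly linear in the number of states when $\tau>\gamma^2$, and at least quadratic when $\tau<\gamma^2$.

These results concern the linearized covariance of the last iterate of (1). They do not limit methods outside this class, such as averaging [Polyak and Juditsky, 1992] or matrix momentum [Devraj *et al.*, 2018]. The gain (9) is computed from the model, as $\Gamma^*$ is. We have not studied its online estimation or the global convergence of (1).

Three gaps remain. For non-triangular gains with several actions, our bounds differ by a factor $\kappa$. We have not determined the dependence on $\tau$ as it decreases to $\gamma^2$, or what happens at equality. Finally, for the unweighted mean square error, we do not know whether compact gains must lose an unbounded factor.
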